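# Inapproximable Regions of Attraction in Learning with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

When a deployed model changes the data on which it is retrained, the final model can depend on the initialization. Dong, Zhang, and Ratliff gave inner approximations of the regions of attraction of the repeated gradient descent flow. They also introduced performative alignment, a condition under which this flow descends the performative risk. We ask how far such approximations can be refined.

In every dimension $d\ge4$, we construct an explicit, globally aligned problem with five equilibria, in which almost every trajectory converges to one of two minimizers. For the gradient flow of the performative risk, the two regions of attraction are half-spaces. For the repeated gradient descent flow and large $d$, predicting the limit of a random initialization noticeably better than a coin flip requires a polynomial whose degree exceeds a tower of exponentials of height $\lfloor d/2\rfloor$. Similar bounds hold for the number of balls in an inner approximation, and for the inverse step size at which the stochastic algorithm agrees with the flow. In dimension seven, tuning one real parameter defeats any prescribed rate of approximation. Conversely, a polynomial rate holds if the risk has nondegenerate critical points and the vector field is continuously differentiable. Neither hypothesis can be dropped.

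## 1 INTRODUCTION

Learning systems are often retrained on data that they helped to produce. A lender's scoring rule changes who applies for loans, and a recommender changes what its users want. Such a feedback loop can have several steady states. Can we tell which of them a given initial model will lead to?

We use the framework of Perdomo et al. (2020). A decision $x\in\mathbb R^d$ induces a data distribution $\mathcal D(x)$ and incurs the loss $\ell(z,x)$ on a data point $z$. The decoupled performative risk and the performative risk are

$$R(x_1,x_2)=\mathbb E_{Z\sim\mathcal D(x_2)}[\ell(Z,x_1)],\qquad PR(x)=R(x,x).$$

A learner who treats the current distribution as fixed runs repeated gradient descent (RGD),

$$x_{k+1}=x_k-\alpha_k\big(\nabla_{x_1}R(x_k,x_k)+\eta_k\big),\tag{1}$$

where $\eta_k$ is sampling noise. Its continuous-time counterpart is

$$\dot x=f_{RR}(x):=-\nabla_{x_1}R(x,x).\tag{2}$$

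Dong et al. (2023) study (2) when $PR$ has several local minimizers, which they interpret as echo chambers. Their Theorem 1 certifies a ball of initializations around each minimizer, under curvature and perturbation bounds. Their Theorem 2 shows that $PR$ is a Lyapunov function for (2) under performative alignment. One might hope that, at least when alignment holds everywhere, more balls or a richer Lyapunov function would recover most of each region at moderate cost. One might also hope that these regions predict the outcome of (1) at moderate step sizes.

We show that both hopes fail. Informally, our results are as follows.

- Theorem 1 gives a vector field of degree five, with small integer coefficients, whose two regions of attraction are finely interleaved throughout nearly all of the unit ball. The inverse of the interleaving scale is a tower of exponentials whose height is linear in $d$. Corollary 1 shows that the iterates of (1) then fail to predict the limit of the flow.
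- Theorem 2 shows that, with real coefficients, no rate of approximation holds even in fixed dimension and degree.
- Theorem 3 gives two hypotheses that together restore a polynomial rate. Our examples can be made to satisfy either one.

Section 2 reviews related work, and Section 3 gives definitions and examples. Section 4 treats the gradient flow of $PR$, and Section 5 treats the flow (2). Section 6 concludes. The three theorems are proved in the appendices.

## 2 BACKGROUND

In Perdomo et al. (2020), the authors prove that retraining converges when the loss is strongly convex and smooth and $\mathcal D(\cdot)$ has a small Lipschitz constant. Several negative results are known outside this regime. In Piliouras and Yu (2022), large learning rates produce chaos in a multi-agent model. In Anagnostides et al. (2026), the authors study the complexity of finding some performatively stable point. In our examples the stable points are explicit and every trajectory converges. The difficulty lies in deciding which point is reached.

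In control theory, regions of attraction are commonly approximated by polynomial sublevel sets. Approximations that converge in volume are given by Henrion and Korda (2014), from outside and over a finite horizon, and by Jones and Peet (2021), from inside. On the negative side, Ahmadi et al. (2011) give a globally stable polynomial system with no polynomial Lyapunov function. Zhong (2009) and Graça and Zhong (2015) construct smooth and analytic systems with non-computable regions of attraction. Our lower bounds allow errors on a set of positive volume, and they hold for explicit polynomial systems with a known polynomial Lyapunov function.

Fractal boundaries as an obstruction to prediction go back to Grebogi et al. (1983), where they arise from chaos. Liang and Montúfar (2025) find them for gradient descent with large steps. For systems in which all motion dies out, Motter et al. (2013) and Chen et al. (2017) report that the effective dimension of the boundary decreases at fine scales. Our boundaries have full box dimension, although all motion dies out. The closest mechanisms we know are the spirals of non-integer box dimension in Žubrinić and Županović (2005) and the exponentially slow passage of saddles in Du et al. (2017).

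Our tools are classical. The first example realizes Bertrand's scale of slowly divergent integrals, and Proposition 5 is a form of van der Corput's first-derivative test. Theorem 2 uses approximation by rational frequencies, as in Anosov and Katok (1970), and a recurrence property related to Atkinson (1976). Theorem 3 combines an escape estimate in the spirit of Bowen and Ruelle (1975) with the usual tracking argument of stochastic approximation (Borkar, 2008).

## 3 PERFORMATIVE PREDICTION, FLOWS, AND PREDICTORS

Following Dong et al. (2023), we call (2) the **RGD flow** and $\dot x=-\nabla PR(x)$ the **performative risk minimizing (PRM) flow**. Their vector fields differ by the **performative perturbation** $g(x)=\nabla_{x_2}R(x,x)$. The **performative alignment** condition is $|g|^2\le\langle f_{RR},g\rangle$. Since $g=f_{RR}+\nabla PR$, it is equivalent to $\langle\nabla PR,g\rangle\le0$, and also to

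$$\langle\nabla PR,f_{RR}\rangle\le-|\nabla PR|^2.\tag{3}$$

A problem is **globally aligned** if (3) holds on all of $\mathbb R^d$. Suppose in addition that $f_{RR}$ is locally Lipschitz, and that $PR$ has compact sublevel sets and isolated critical points. By LaSalle's principle, every trajectory then converges to a critical point of $PR$. The **region of attraction** of a local minimizer is the open set of initializations that converge to it.

Let $B$ be the closed unit ball, and let $X$ be uniform on $B$. A **predictor** for a region $A$ is a measurable function $p:B\to[0,1]$, read as the probability of declaring that an initialization lies in $A$. Its **complexity** is the supremum of its total variation along line segments in $B$. We study

$$\mathcal E(N)=\inf\big\{\mathbb E|p(X)-\mathbf 1_A(X)|:\ p\text{ has complexity at most }N\big\}.$$

If $p=\mathbf 1_S$, the error is the normalized volume of the symmetric difference of $S$ and $A$ in $B$. The definition covers the usual descriptions of a region:

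- A union of $k$ convex sets has complexity at most $2k$.
- A sublevel set of a polynomial of degree $k$, or any connected component of one, has complexity at most $2k$.
- A thresholded ReLU network with $k$ hidden units has complexity at most $2^k$, since the network has at most $2^k$ affine pieces on a line.

Finite unions of balls exhaust any open set, so $\mathcal E(N)\to0$ in every problem. The question is how quickly.

We write $\mathrm{Tow}(0)=1$ and $\mathrm{Tow}(k+1)=2^{\mathrm{Tow}(k)}$. A superscript $(k)$ denotes $k$-fold composition, and $\asymp$ denotes equality up to absolute positive constant factors.

### 3.1 EXAMPLES

Let $d=n+3$. Write $x=(y,u,w)\in\mathbb R\times\mathbb R^n\times\mathbb C$, and set

$$\xi=y^2+|u|^2,\qquad\rho=|w|^2,\qquad\theta=\arg w.$$

A **driver** consists of a homogeneous cubic polynomial map $F:\mathbb R^n\to\mathbb R^n$ and a quadratic form $Q$ such that

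$$\langle F(u),u\rangle\le-\tfrac12|u|^4,\qquad0\le Q(u)\le2|u|^2.\tag{4}$$

Each driver defines a polynomial vector field $f$ of degree five:

$$\begin{aligned}
\dot y&=-(y^2+2\rho+\rho^2)\,y,\\
\dot u&=F(u)-(y^2+2\rho+\rho^2)\,u,\\
\dot w&=\big(\rho-\rho^2-y^2-Q(u)\big)\,w+i\big(y^2-\rho\operatorname{Im}(w^2)\big)\,w.
\end{aligned}\tag{5}$$

The variable $w$ tends to move out to the unit circle and settle at $\pm1$. The variable $u$ delays this motion, and $y$ rotates $w$ during the delay.

We pair (5) with two different risks. For $j=1,2$, let

$$h_j(\rho)=j\rho^{j+1}-(j+1)\rho^j,\qquad W_j(w)=h_j(\rho)(1+\cos^2\theta).$$

Each $W_j$ is a polynomial, because $\rho\cos^2\theta=(\operatorname{Re}w)^2$. Define

$$\begin{aligned}
&\textbf{Model 1:}&V_1&=5\xi+W_1,&f_1&=(1+|x|^{-2})f,\quad f_1(0)=0,\\
&\textbf{Model 2:}&V_2&=26\,\xi(\xi+\rho)+W_2,&f_2&=f.
\end{aligned}$$

Since $f$ vanishes to third order at the origin, $f_1$ is locally Lipschitz.

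In Model $j$, the data is $z=(z',z'')\in\mathbb R^d\times\mathbb R$ and the loss is

$$\ell(z,x)=\tfrac12|x|^2-\langle z',x\rangle+z''.$$

The distribution $\mathcal D(x)$ is Gaussian, with identity covariance and mean

$$\Big(x+f_j(x),\ \ c_0V_j(x)+\tfrac12|x|^2+\langle f_j(x),x\rangle\Big).$$

Here $c_0>0$ is an absolute constant, chosen in Proposition 2. Expanding gives

$$R(x_1,x_2)=c_0V_j(x_2)-\langle f_j(x_2),x_1-x_2\rangle+\tfrac12|x_1-x_2|^2.\tag{6}$$

Hence $PR=c_0V_j$ and $f_{RR}=f_j$. The loss is strongly convex and smooth in $x$, and $\mathcal D(\cdot)$ is Lipschitz in Wasserstein distance on bounded sets.

#### 3.1.1 A triangular driver

For $n\ge1$, let

$$F(u)_k=-(u_1^2+\dots+u_k^2)\,u_k,\qquad Q(u)=|u|^2.$$

Then $\langle F(u),u\rangle=-\frac12(|u|^4+\sum_ku_k^4)$, so (4) holds. In real coordinates, the coefficients of (5) are integers of absolute value at most $4$.

#### 3.1.2 A quasi-periodic driver

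Let $u\in\mathbb C^2$, so that $d=7$, and let $\nu\in(1,2)$. Put $\omega=u_1^2+u_2^2$ and $\Lambda=|u|^2-\frac12\operatorname{Re}\omega$, and let

$$F(u)=\Lambda\cdot\big((-1+i)u_1,\ (-1-i\nu)u_2\big),\qquad Q(u)=\Lambda+\tfrac12\operatorname{Im}\omega.$$

Then $\langle F(u),u\rangle=-\Lambda|u|^2$, and (4) follows from $|\omega|\le|u|^2$.

## 4 ANALYSIS OF THE PRM FLOW

We first check that exact risk minimization is simple in both models. Let $x^\pm=(0,0,\pm1)$ and $\Phi=(1-\rho)^2+\sin^22\theta$.

**Proposition 1 (The PRM regions are half-spaces).** *In both models, $PR$ has compact sublevel sets and exactly five critical points: the global minimizers $x^\pm$, and the saddles $(0,0,\pm i)$ and $0$. All are nondegenerate, except for the origin in Model 2. The region of attraction of $x^\pm$ under the PRM flow is $\{\pm\operatorname{Re}w>0\}$.*

*Proof.* Compactness follows from $h_j\ge-1$ and $h_j(\rho)\to\infty$. Since $h_j'=-j(j+1)\rho^{j-1}(1-\rho)$, polar coordinates give

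$$|\nabla W_j|^2=\rho^{2j-1}\Big[4j^2(j+1)^2(1-\rho)^2(1+\cos^2\theta)^2+\big(1+j(1-\rho)\big)^2\sin^22\theta\Big].$$

The quantity $(1+j(1-\rho))\sin2\theta$ differs from $\sin2\theta$ by at most $2|1-\rho|$, so the bracket is $\asymp\Phi$.

The $(y,u)$-gradient of $V_2$ has squared norm $\asymp\xi^3+\xi\rho^2$. Its $w$-gradient is $\nabla W_2+52\xi w$, and $|\xi w|^2\le\xi^3+\xi\rho^2$. Therefore

$$|\nabla V_1|^2\asymp\xi+\rho\Phi,\qquad|\nabla V_2|^2\asymp\xi^3+\xi\rho^2+\rho^3\Phi.\tag{7}$$

This identifies the critical points. Near each of them, except the origin in Model 2, it also bounds $|\nabla V_j|$ below by a multiple of the distance. This gives nondegeneracy. The values of $V_j$ are $-2$ at $x^\pm$, $-1$ at $(0,0,\pm i)$, and $0$ at the origin. From each of the last three points, $V_j$ decreases in the direction of $\operatorname{Re}w$.

Because $V_j$ is even in $w_1=\operatorname{Re}w$, the PRM flow satisfies $\dot w_1=a(x)w_1$ for a polynomial $a$. So each open half-space and the separating hyperplane are invariant. It remains to exclude convergence to a saddle when $w_1\ne0$. We have $a=2c_0$ at $(0,0,\pm i)$, and $a=8c_0$ at the origin in Model 1. Thus $|w_1|$ increases near these points, and they cannot be limits.

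Finally, suppose that a trajectory with $w\neq0$ tends to the origin in Model 2. Once $\rho\le1$,

$$\dot\xi=-104c_0\,\xi(2\xi+\rho),\qquad\dot\rho\ge-104c_0\,\xi\rho,$$

so $\xi/\rho^2$ is nonincreasing. Then $V_2\le-3\rho^2+O(\rho^3)$ is eventually negative. This is impossible, since $V_2$ decreases to $V_2(0)=0$. ∎

## 5 ANALYSIS OF THE RGD FLOW

Let $\Delta=y^2+Q(u)$, so that $0\le\Delta\le2\xi$. By (4) and the inequality $|u|^4+2\xi y^2\ge\xi^2$, solutions of (5) satisfy

$$\dot\xi\le-\xi(\xi+4\rho+2\rho^2),\qquad\dot\rho=2\rho(\rho-\rho^2-\Delta),\qquad\dot\theta=y^2-\rho^2\sin2\theta.\tag{8}$$

In particular,

$$\tfrac{d}{dt}(\xi\rho)\le-2\xi\rho^2-4\xi\rho^3.\tag{9}$$

**Proposition 2 (Global alignment).** *There is an absolute constant $c_0>0$ such that both models are globally aligned, for every driver.*

*Proof.* Along (5),

$$\dot W_j=2\rho h_j'\,(1+\cos^2\theta)\big(\rho(1-\rho)-\Delta\big)+h_j\rho^2\sin^22\theta-h_jy^2\sin2\theta.$$

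We have $h_1=(1-\rho)^2-1$. We also have $h_2\le\rho\,(3(1-\rho)^2-\frac34)$, because the difference is $\rho(\rho-\frac32)^2$. Using these facts in the middle term, and $\Delta\le2\xi$ and $y^2\le\xi$ in the others, we obtain

$$\dot W_1\le-\rho^2\Phi+18\xi\rho+\xi\rho^2,\qquad\dot W_2\le-\tfrac34\rho^3\Phi+51\xi\rho^2+2\xi\rho^3.$$

Together with (8) and (9), this gives

$$\langle\nabla V_1,f\rangle\le-\big(\xi|x|^2+\rho^2\Phi\big),\qquad\langle\nabla V_2,f\rangle\le-\tfrac34\big(\xi^3+\xi\rho^2+\rho^3\Phi\big).$$

For Model 1, it follows that $-\langle\nabla V_1,f_1\rangle\ge\xi+(1+|x|^{-2})\rho^2\Phi$. If $\rho\ge\min(\xi,\frac12)$, then $(1+|x|^{-2})\rho\ge\frac12$. Otherwise, $\rho\Phi\le2\xi$. In either case, $-\langle\nabla V_1,f_1\rangle\ge\frac13(\xi+\rho\Phi)$.

By (7), there is an absolute $c_0$ with $\langle\nabla V_j,f_j\rangle\le-c_0|\nabla V_j|^2$ for $j=1,2$. This is (3) for $PR=c_0V_j$. ∎

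The fields $f_1$ and $f_2$ have the same oriented orbits. Hence the two models have the same RGD regions of attraction $A^\pm$, and it suffices to study (5). In these examples, $\mathcal E$ refers to $A^+$.

The hypotheses of Theorem 1 of Dong et al. (2023) can be imposed as well, at the cost of a non-polynomial field. Their curvature assumption holds at $x^\pm$ by Proposition 1. To meet their perturbation bound, multiply $g$ by a smooth nonnegative function of $V_j$ that equals $0$ below $-\frac74$ and $1$ above $-\frac54$, and realize the new field as in (6). This preserves alignment and makes $g$ vanish near $x^\pm$. It does not change $A^\pm$, because each set $\{V_j<-1,\ \pm\operatorname{Re}w>0\}$ is positively invariant and contains only one critical point.

We now compute the total rotation caused by $y$. For an initialization $x_0=(y_0,u_0,w_0)$ with $y_0\ne0$, let $v$ solve $v'=F(v)$ with $v(0)=u_0/y_0$. Define

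$$U(s)=\int_0^s\exp\Big(-2\int_0^{s'}Q(v(s''))\,ds''\Big)\,ds'.$$

This function is increasing and concave, and it does not depend on $w_0$. We call $(y_0,u_0)$ **escaping** if $y_0\ne0$ and $U(\infty)=\infty$.

**Proposition 3 (Total rotation).** *If $(y_0,u_0)$ is escaping and $w_0\ne0$, then along (5),*

$$\tau:=\int_0^\infty y^2\,dt=U^{-1}\Big(\frac{y_0^2}{6\rho_0}\Big).\tag{10}$$

*Moreover, $\xi$ is integrable and $\xi/\rho\to0$.*

*Proof.* Let $s(t)=\int_0^ty^2$. By homogeneity, $\frac d{dt}(u/y)=y^2F(u/y)$, so $u/y=v(s(t))$. The ratio $\zeta=y^2/\rho$ satisfies $\dot\zeta=y^2(2Q(v)\zeta-6)$. Solving this linear equation gives

$$\zeta\,\exp\Big(-2\int_0^sQ(v)\Big)=\zeta_0-6U(s).$$

Since $\zeta>0$, we get $\tau\le U^{-1}(\zeta_0/6)<\infty$.

Suppose this inequality is strict. Then $\zeta$ is bounded away from zero, so $\rho$ is integrable. As $\rho$ is bounded, $\dot y/y$ is integrable too. Then $y$ has a nonzero limit, which contradicts $\tau<\infty$.

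Thus (10) holds and $\zeta\to0$. The last two claims follow from $\xi=y^2(1+|v|^2)$, since $|v|$ is nonincreasing. ∎

**Proposition 4 (The rotation selects the minimizer).** *Fix an escaping pair $(y_0,u_0)$ and $\rho_0>0$.*

1. *For all but countably many $\theta_0$, the trajectory converges to $x^+$ or $x^-$.*
2. *Suppose that $|x_0|\le1$ and that $|\theta_0+\tau-k\pi|<\frac\pi2-2\rho_0^{1/3}$ for an integer $k$. Then $w\to(-1)^k$.*

*Proof.* When $\rho\le1$, we have $\dot\rho/\rho\ge-4\xi$, and $\xi$ is integrable. So the limit is not the origin, and $\rho\to1$.

The evolution of $(y,u,\rho)$ does not involve $\theta$. Two solutions of the $\theta$ equation that tend to the same odd multiple of $\pi/2$ must coincide, since otherwise their distance eventually increases. This proves the first claim.

For the second, let $\delta=\rho_0^{1/3}$ and $q=\xi/\rho$. Let $t_1$ be the first time at which $q\le\delta$. It is finite by Proposition 3. By (8), $\dot q\le(3q-6)\xi$. Hence $q\le\delta$ and $\dot q\le-3\xi$ after $t_1$, so

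$$\int_{t_1}^\infty y^2\,dt\le\delta/3.$$

Before $t_1$, the quantity $m=\sqrt{\xi\rho}$ is at least $\sqrt\delta\,\rho$. By (9), $\dot m\le-\rho m\le-\sqrt\delta\,\rho^2$, so

$$\int_0^{t_1}\rho^2\,dt\le\sqrt{\rho_0/\delta}=\delta.$$

These two bounds give $|\theta(t_1)-\theta_0-\tau|\le\frac43\delta$, and therefore $|\theta(t_1)-k\pi|<\frac\pi2-\frac23\delta$. While $|\theta-k\pi|\le\frac\pi2$, this distance grows at rate at most $y^2$. It thus stays below $\frac\pi2-\frac13\delta$ for all $t\ge t_1$, and the limit is $w=(-1)^k$. ∎

The limit is therefore nearly determined by the sign of $\cos(\theta_0+\tau)$. When $\tau$ is large, this sign oscillates rapidly in $\rho_0$.

**Proposition 5 (Prediction error on a disc).** *Let $(y_0,u_0)$ be escaping, let $0<\rho_*\le1-\xi_0$, and let $\tau_*$ be the value of (10) at $\rho_0=\rho_*$. If $p$ has complexity at most $N$, then the average of $|p-\mathbf 1_{A^+}|$ over the disc $\{(y_0,u_0,w):|w|^2\le\rho_*\}$ is at least*

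$$\frac12-2\rho_*^{1/3}-\frac{\pi(N+1)}{\tau_*}.$$

*Proof.* On the disc, $\theta_0$ and $\rho_0$ are independent and uniform. The function $U^{-1}$ is convex and increasing, and it vanishes at zero. So $\tau$ is a convex decreasing function of $\rho_0$, and

$$|d\tau/d\rho_0|\ge\tau/\rho_0\ge\tau_*/\rho_*.$$

Fix $\theta_0$, and let $\sigma(\rho_0)=\operatorname{sign}\cos(\theta_0+\tau)$. The integral of $\operatorname{sign}\cos$ over any interval is at most $\pi$ in absolute value. Change variables to $\tau$ and apply the second mean value theorem to the monotone weight $|d\rho_0/d\tau|$. This bounds the integral of $\sigma$ over any subinterval of $(0,\rho_*]$ by $\pi\rho_*/\tau_*$ in absolute value. Since $p$ has variation at most $N$ on this radius of the disc, integration by parts gives

$$\Big|\int_0^{\rho_*}(p-\tfrac12)\,\sigma\,d\rho_0\Big|\le(N+\tfrac12)\frac{\pi\rho_*}{\tau_*}.$$

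Almost everywhere, $|p-\mathbf 1_{\{\sigma=1\}}|=\frac12-(p-\frac12)\sigma$. By Proposition 4, for each $\rho_0$ the functions $\mathbf 1_{\{\sigma=1\}}$ and $\mathbf 1_{A^+}$ differ on a fraction at most $\frac4\pi\rho_*^{1/3}$ of the angles. Averaging completes the proof. ∎

It remains to choose a driver for which $U$ diverges very slowly.

**Theorem 1 (Tower lower bounds).** *Take the triangular driver in either model, with $d\ge4$. Almost every RGD trajectory converges to $x^+$ or $x^-$, and each region of attraction fills half of $B$. Furthermore:*

1. *There is an absolute constant $C$ such that*
$$\mathcal E\big(\mathrm{Tow}(\lfloor d/2\rfloor)\big)\ge\tfrac12-Cd^{-1/4}.$$
2. *For each $d$, there is $c_d>0$ such that, for all large $N$,*
$$\mathcal E(N)\ge\frac{c_d}{\log^{(d-3)}N}.$$

*Proof.* See Appendix A. ∎

By the first part, any inner approximation of $A^+$ with complexity at most $\mathrm{Tow}(\lfloor d/2\rfloor)$ covers at most a fraction $Cd^{-1/4}$ of $B$. This holds however the approximation is found, even with full knowledge of $\mathcal D(\cdot)$. For the PRM flow of the same problem, one linear inequality is exact.

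By the second part, $\partial A^+\cap B$ has box dimension $d$. Indeed, rounding $A^+\cap B$ to a grid of mesh $\varepsilon$ gives a predictor of complexity $O(d/\varepsilon)$ that errs only in cells meeting this boundary. So the number of such cells is at least of order $\varepsilon^{-d}/\log(1/\varepsilon)$.

The growth is already visible in small dimensions. If $y_0^2$, $\rho_0$, and all $u_{0,k}^2$ are equal, then formula (11) below gives $\tau=\frac12\phi^{(n)}(\frac13)$, where $\phi(t)=e^t-1$. This is about $9$ for $d=10$, about $6\times10^7$ for $d=11$, and more than $10^{10^7}$ for $d=12$.

With a real parameter, the dimension need not grow.

**Theorem 2 (No rate in dimension seven).** *Take the quasi-periodic driver in either model, and let $\varepsilon_N\to0$ be any sequence. There is a dense $G_\delta$ set of $\nu\in(1,2)$ for which almost every RGD trajectory converges to $x^+$ or $x^-$, and*

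$$\mathcal E(N)\ge\varepsilon_N\quad\text{for infinitely many }N.$$

*Proof.* See Appendix B. ∎

Thus the statement $\mathcal E(N)\to0$ cannot be improved for globally aligned polynomial problems, even with constants that depend on the problem. In particular, no sum-of-squares hierarchy for infinite-horizon regions of attraction has a general rate of convergence in volume.

Both theorems also limit what the flow says about the algorithm.

**Corollary 1 (Disagreement between the algorithm and the flow).** *In the setting of Theorem 1 or 2, run (1) from $x_0=X$ with fresh samples and any deterministic schedule of step sizes and batch sizes. Let the first step have size $\alpha_0\in(0,1]$ and use $b$ samples. Consider any rule that names a minimizer after seeing the sequence $(x_k)_{k\ge1}$. Its answer differs from the limit of the flow started at $x_0$ with probability at least $\mathcal E(L\sqrt b/\alpha_0)$, where $L$ is an absolute constant.*

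*Proof.* For both drivers, the Jacobian of $F$ has norm at most an absolute constant times $|u|^2$. For the triangular driver, the constant $3$ works in every dimension. Hence $x\mapsto x+\alpha_0f_j(x)$ is $L$-Lipschitz on $B$, for an absolute $L$.

Given $x_0$, the next iterate has law $\mathcal N(x_0+\alpha_0f_j(x_0),\alpha_0^2I/b)$. For two initializations $x_0$ and $x_0'$, these laws are within $L\sqrt b\,|x_0-x_0'|/(2\alpha_0)$ in total variation. By the Markov property, the probabilities that the rule names $x^+$ differ by at most the same amount. This probability is therefore a predictor of complexity at most $L\sqrt b/\alpha_0$. ∎

### 5.1 Nondegenerate risks and differentiable shifts

Model 1 has only nondegenerate critical points, but its field is merely Lipschitz at the origin. Model 2 has a polynomial field, but one degenerate saddle. Excluding both defects restores a polynomial rate.

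**Theorem 3 (Polynomial rates).** *Consider a globally aligned problem in which $f_{RR}$ is $C^1$, and $PR$ is $C^2$ with compact sublevel sets and nondegenerate critical points. There are $C,\gamma>0$, depending on the problem, with the following properties.*

1. *For every $k\ge1$, the region of attraction $A$ of each local minimizer contains a union of at most $k$ balls that covers $A\cap B$ up to volume $Ck^{-\gamma}$. In particular, $\mathcal E(N)=O(N^{-\gamma})$.*
2. *Run (1) from $x_0=X$, with a small constant step $\alpha$ and martingale difference noise with bounded second moments. There is $K=O(\alpha^{-1}\log(1/\alpha))$ such that, with probability $1-O(\alpha^\gamma)$, the critical point nearest to $x_K$ is the limit of the flow.*

*Proof.* See Appendix C. ∎

## 6 CLOSING REMARKS

Performative alignment ensures that the RGD flow descends the performative risk. We have shown that it gives no useful control on the regions of attraction as a whole, or on the step size at which those regions describe the algorithm. Guarantees of this kind need assumptions away from the minimizers, such as those of Theorem 3.

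Our examples are worst-case constructions, and their trajectories linger near a saddle for a very long time. The Gronwall argument in Appendix C shows that some long delay is unavoidable. We have not determined whether aligned polynomial problems in dimension at most three always admit a polynomial rate. Corollary 1 uses sampling noise, and we leave open its analogue for the limit of noiseless RGD.

## A PROOF OF THEOREM 1

**A formula for the rotation.** Let $a_0=y_0^2$ and $a_k=u_{0,k}^2$. Assume that all of these are positive, which holds almost everywhere. Put $S_0(s)=2s$ and $S_k(s)=2\int_0^sv_k^2$. The equation $v'=F(v)$ gives

$$S_k'=\frac{2a_k}{a_0}\,e^{-S_1-\dots-S_k},\qquad\text{so}\qquad\frac{e^{S_k}S_k'}{a_k}=\frac{S_{k-1}'}{a_{k-1}}\quad(1\le k\le n).$$

Let $E_a(t)=(e^{at}-1)/a$. Integrating gives $S_{k-1}/a_{k-1}=E_{a_k}(S_k/a_k)$. Also, $U'=e^{-S_1-\dots-S_n}$, so $S_n/a_n=2U/a_0$. Hence

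$$s=\frac{a_0}2\,E_{a_1}\circ\dots\circ E_{a_n}\big(2U(s)/a_0\big).$$

In particular, $U(\infty)=\infty$. By Proposition 4, almost every trajectory converges to $x^\pm$. The symmetry $w\mapsto-w$ of (5) exchanges the two regions, so each fills half of $B$. By (10),

$$\tau=\frac{a_0}2\,E_{a_1}\circ\dots\circ E_{a_n}\Big(\frac1{3\rho_0}\Big).\tag{11}$$

For $t>0$, the function $E_a(t)$ is increasing in both arguments and is at least $t$. It also satisfies $aE_a(t)=\phi(at)$, where $\phi(t)=e^t-1$. So if $a_0\ge\beta$, and at least $m$ of $a_1,\dots,a_n$ are at least $\beta$, then

$$\tau\ge\tfrac12\,\phi^{(m)}\Big(\frac\beta{3\rho_0}\Big).\tag{12}$$

**Part 1.** By enlarging $C$, we may assume that $d$ is large. Let $N=\mathrm{Tow}(\lfloor d/2\rfloor)$, $\beta=d^{-3/2}$, and $m=\lceil3n/4\rceil$.

Each coordinate of $X$ has density at most $\sqrt d$, so $\mathbb P(a_k<\beta)\le2d^{-1/4}$. By Markov's inequality, the hypothesis of (12) fails with probability at most $10d^{-1/4}$. Furthermore,

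$$\mathbb P(\rho_0>d^{-3/4})=(1-d^{-3/4})^{d/2}\le2d^{-1/4}.$$

Condition on a pair $(y_0,u_0)$ satisfying the hypothesis of (12), and on $\rho_0\le d^{-3/4}$. Then $w_0$ is uniform on the disc of Proposition 5, with $\rho_*=\min(d^{-3/4},1-\xi_0)$, and

$$\tau_*\ge\tfrac12\,\phi^{(m)}\big(\tfrac13d^{-3/4}\big).$$

For $0<t\le2$, the bound $\phi(t)\ge t+t^2/2$ gives $1/\phi(t)\le1/t-\frac14$. So the iterates exceed $2$ within $\lceil12d^{3/4}\rceil$ steps. For $t\ge2$, we have $\phi(t)\ge2^t$. For large $d$, it follows that

$$\tau_*\ge\tfrac12\,\mathrm{Tow}\big(m-\lceil12d^{3/4}\rceil\big)\ge\tfrac12\,2^N.$$

By Proposition 5, the conditional error is at least $\frac12-3d^{-1/4}$. The excluded events have total probability at most $12d^{-1/4}$, which proves the claim.

**Part 2.** Let $\beta=1/(4d)$. The pairs $(y_0,u_0)$ with $\xi_0\le\frac12$ and $a_0,\dots,a_n\ge\beta$ form a set of positive volume. For large $N$, set

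$$\rho_*=\frac{\beta}{6\log^{(n)}N}.$$

We have $\phi(2t)\ge2e^t$ for $t\ge1$. Applying this $n-1$ times in (12), with $m=n$, gives

$$\tau_*\ge\tfrac12\,\phi(2\log N)=\tfrac12(N^2-1).$$

By Proposition 5, the error on each of the corresponding discs is at least $\frac14$ when $N$ is large. The union of these discs has volume proportional to $\rho_*$, and $n=d-3$. ∎

## B PROOF OF THEOREM 2

**Reduction to a torus.** Suppose that $y_0$ and both complex coordinates of $u_0$ are nonzero. In the equation $v'=F(v)$, introduce a new time $r$ by $dr=2\Lambda(v)\,ds$. Then $|v|^2=|v(0)|^2e^{-r}$, and the ratios $a_k=|v_k|^2/|v|^2$ are constant. The doubled phases $\psi_k=2\arg v_k$ move linearly:

$$\psi(r)=\psi(0)+r\,(1,-\nu).$$

On the torus, define

$$\lambda(\psi)=1-\tfrac12(a_1\cos\psi_1+a_2\cos\psi_2),\qquad G=(\partial_1+\partial_2)\log\lambda.$$

Then $\Lambda=|v|^2\lambda$ and $Q=\Lambda(1+G)$. Also, $\frac12\le\lambda\le\frac32$, $|G|\le1$, and $G$ has mean zero. Since $ds=e^r\,dr/(2|v(0)|^2\lambda)$, we obtain

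$$\tfrac13I(\psi(0))\le|v(0)|^2\,U(\infty)\le I(\psi(0)),\tag{13}$$

where

$$I(\psi(0))=\int_0^\infty\exp\Big(-\int_0^rG(\psi(r'))\,dr'\Big)\,dr\ \ge1.$$

**Irrational frequencies.** Suppose that $\{I<\infty\}$ has positive measure on the torus. This set is invariant, and on it

$$\frac d{dr}\log I(\psi(r))=G-\frac1I.$$

With $1/\infty=0$, the right side is a bounded function on the torus with negative mean. The linear flow is ergodic, so Birkhoff's theorem gives $\log I(\psi(r))\to-\infty$ for almost every starting point in $\{I<\infty\}$. This contradicts $I\ge1$.

By (13) and Fubini's theorem, almost every $(y_0,u_0)$ is escaping. By Proposition 4, almost every trajectory converges to $x^\pm$.

**Rational frequencies.** Let $\nu=k/l$, with $k,l$ positive integers. Every orbit on the torus has period $2\pi l$. Let $\bar G$ be the average of $G$ along the orbit. It has mean zero, and it has the same Fourier coefficient as $G$ at $(k,l)$. In the expansion

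$$-\log\lambda=\sum_{j\ge1}\frac{(a_1\cos\psi_1+a_2\cos\psi_2)^j}{j\,2^j},$$

every term has nonnegative Fourier coefficients. The term $j=k+l$ has a positive coefficient at $(k,l)$. Applying $\partial_1+\partial_2$ multiplies that coefficient by $i(k+l)\ne0$. So $\bar G$ is not identically zero, and it is positive somewhere.

By continuity, there is a compact set $K$ of pairs $(y_0,u_0)$, with positive volume, on which $y_0u_{0,1}u_{0,2}\neq0$, $\xi_0\le\frac12$, and $\bar G\ge c>0$. On $K$ we have $\int_0^rG\ge cr-4\pi l$. By (13), $U(\infty)\le M$ on $K$, for some finite $M$.

Choose $\rho_*\le10^{-3}$ such that $y_0^2/(6\rho_*)\ge M+1$ on $K$. Let $\mu>0$ be the probability that $X\in K\times\{|w|^2\le\rho_*\}$. All of these choices depend only on the rational number $\nu$.

**Nearby frequencies.** Given an integer $J$, choose $N\ge J$ with $\varepsilon_N\le\mu/4$, and put $T=100\pi(N+1)$. The value $U(T)$ is jointly continuous in the frequency and the initial condition. So $U(T)<M+1$ on $K$ for all frequencies in some open interval around $\nu$.

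For an irrational frequency in this interval, almost every point of $K$ is escaping and has $\tau_*>T$. Proposition 5 then gives

$$\mathcal E(N)\ge\mu\,\big(\tfrac12-\tfrac15-\tfrac1{100}\big)\ge\varepsilon_N.$$

Let $O_J$ be the union of these intervals over all rational $\nu\in(1,2)$. It is open and dense. By Baire's theorem, $\bigcap_JO_J\setminus\mathbb Q$ is a dense $G_\delta$ set, and each of its elements has the required properties. ∎

## C PROOF OF THEOREM 3

Write $f=f_{RR}$. Let $\Omega$ be a sublevel set of $PR$ containing $B$. It is compact and positively invariant, and it contains finitely many critical points. Let $L\ge1$ bound $|f|$ and $\|\nabla f\|$ on a ball containing the $1$-neighborhood of $\Omega$. The constants $C,c>0$ may change from line to line.

**Leaving a saddle.** Let $\bar x\in\Omega$ be a critical point that is not a local minimizer. Let $H$ be the Hessian of $PR$ there, and let $\sigma>0$ be its smallest singular value.

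Expanding (3) to first order gives $\langle Hv,f(\bar x)\rangle\le0$ for all $v$, so $f(\bar x)=0$. The second order gives $\langle Hv,\nabla f(\bar x)v\rangle\le-\sigma^2|v|^2$. Hence, on a small ball around $\bar x$, the difference $v$ of any two trajectories satisfies

$$\frac d{dt}\big(-\langle Hv,v\rangle\big)\ge\sigma^2|v|^2\ge\frac{\sigma^2}{\|H\|}\big(-\langle Hv,v\rangle\big).$$

Let $e$ be an eigenvector of $H$ with negative eigenvalue. If $v(0)$ is parallel to $e$ and both trajectories stay in the ball for time $t$, then $|v(0)|\le Ce^{-\kappa t}$ for a constant $\kappa>0$. By Fubini's theorem, the points that stay in the ball for time $t$ have volume at most $Ce^{-\kappa t}$.

**Reaching a minimizer.** Choose $\varepsilon\in(0,1)$ so small that:

- each critical point in $\Omega$ is more than $4\varepsilon$ away from every other critical point;
- the estimate above holds, with common constants, on the open $\varepsilon$-ball around each non-minimizing critical point in $\Omega$, which we call a saddle ball;
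- the $2\varepsilon$-ball around each local minimizer in $\Omega$ lies in its region of attraction.

Around each such minimizer, take an open, positively invariant neighborhood inside its $\varepsilon$-ball. Let $M$ be the union of these neighborhoods.

Consider a trajectory from $B$ that is not in $M$ at time $T$. Call an interval $[k,k+1]\subset[0,T]$, with $k$ an integer, *active* if the trajectory does not stay in a single saddle ball during it. In an active interval, the trajectory visits the complement in $\Omega$ of $M$ and the saddle balls. This set is compact and contains no critical points. By (3), bounded speed, and uniform continuity of $\nabla PR$, the risk drops by a fixed amount during that interval. So there are at most $m$ active intervals, with $m$ independent of $T$ and of the trajectory.

Choose an integer $\Gamma$ with $\kappa(\Gamma-1)\ge dL+1$, and let $t_0=\lfloor T/\Gamma^{m+1}\rfloor$. For large $T$, one of the $m+1$ windows $[\Gamma^jt_0,\Gamma^{j+1}t_0]$, $0\le j\le m$, contains no active interval. The trajectory stays in one saddle ball throughout that window.

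The time-$t$ flow has Jacobian determinant at least $e^{-dLt}$ on $\Omega$. For a given window and ball, the corresponding initializations therefore have volume at most

$$C\exp\big(dL\,\Gamma^jt_0-\kappa(\Gamma-1)\Gamma^jt_0\big)\le Ce^{-t_0}.$$

Let $B_T$ be the set of points of $B$ whose trajectories lie in $M$ at time $T$. Summing over windows and balls gives

$$\operatorname{vol}(B\setminus B_T)\le Ce^{-cT}.\tag{14}$$

**Part 1.** By Gronwall's inequality, the open ball of radius $\varepsilon e^{-LT}$ around any point of $A\cap B_T$ lies in $A$. A maximal $\varepsilon e^{-LT}$-separated subset of $A\cap B_T$ has at most $Ce^{dLT}$ points, and the corresponding balls cover $A\cap B_T$. Choose $T$ so that $Ce^{dLT}=k$, and apply (14). Small values of $k$ are absorbed in the constant.

**Part 2.** Let $T=\log(1/\alpha)/(8L)$ and $K=\lceil T/\alpha\rceil$. By Doob's inequality,

$$\max_{k\le K}\Big|\alpha\sum_{i<k}\eta_i\Big|\le\alpha^{1/4}$$

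with probability $1-O(\sqrt\alpha\,(T+1))$. On this event, the discrete Gronwall inequality bounds the distance between $x_k$ and the flow at time $k\alpha$ by

$$\big(\alpha^{1/4}+L^2\alpha(T+1)\big)e^{L(T+1)}=O(\alpha^{1/8}),$$

for $k\le K$, as long as all earlier distances are less than $1$. For small $\alpha$, this bound is less than $\varepsilon$, so it holds for every $k\le K$ by induction.

If also $x_0\in B_T$, then $x_K$ is within $2\varepsilon$ of the limit of the flow, which is therefore the nearest critical point. By (14), the probability that $x_0\notin B_T$ is $O(\alpha^{c/(8L)})$. ∎
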